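\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mod}{\mathfrak{N}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\step}[1]{\begin{center}\textbf{#1}\end{center}}

\title{Soundness of ALCQ Rules for Mean Aggregation Graph Neural Networks Is Decidable, but Not Primitive Recursive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
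A logical rule is sound for a graph neural network (GNN) if the network predicts everything that the rule derives, on every dataset.
For GNNs with mean aggregation, existing soundness tests need non-negative weights and rules of a restricted shape.
We prove that soundness is decidable for all rules of the description logic ALCQ and all mean-GNNs with rational weights of any sign and piecewise linear activations, under strict and non-strict thresholds.
The worst-case score of a rule is a computable rational number, and a smallest sound explanation of any prediction can be computed.
The problem is Ackermann-hard, already for ReLU networks with non-negative weights and a strict threshold.
It becomes undecidable when inverse edges are added, as they are in R-GCN.
\end{abstract}

\section{Introduction}

When a graph neural network (GNN) completes a knowledge graph \cite{rgcn}, one would like to state its behaviour as logical rules.
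Such a statement can be trusted when the rules are \emph{sound}: on every dataset, the network predicts all of their consequences.
The basic algorithmic problem of the area is therefore to decide whether a given rule is sound for a given network.
The natural rule language is ALCQ, since every first-order classifier computed by a GNN is an ALCQ concept \cite{barcelo}.

For max and sum aggregation, much is known.
Tena Cucala et al.\ \cite{tena} compute equivalent Datalog programs for networks with non-negative weights.
A ReLU network with sum aggregation can evaluate an ALCQ concept itself, so soundness reduces to unsatisfiability, and Benedikt et al.\ \cite{benedikt} show that satisfiability is NExpTime-complete.

Mean aggregation is less well understood.
Morris and Horrocks \cite{morris} consider mean-GNNs with non-negative weights (MAGNNs).
They determine which rules of ELUQ, a monotonic fragment of ALCQ, can be sound, and find that all of these are subsumed by very simple sound rules.
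To explain the remaining predictions, they use rules that bound the number of neighbours from above.
These rules are sound by construction but can be very large, and no test is available for an arbitrary candidate replacement.
The recent survey of Kuusisto and Lutz \cite[Section 6.3]{survey} reports no articles on static analysis of mean-GNNs, and observes that emptiness is decidable for the Heaviside activation.

\paragraph{Our Contribution}
We solve the soundness problem for the whole of ALCQ and for weights of any sign.
Soundness is decidable for mean-GNNs with rational parameters and piecewise linear activations (Theorem~\ref{thm:main}).
We also compute the worst-case score of a rule, which extends the result to a sigmoid output layer (Theorem~\ref{thm:score}).
Two further results mark the limits of this.
The problem has no primitive recursive algorithm (Theorem~\ref{thm:ack}), so it is far harder for mean than for sum.
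With inverse edges it has no algorithm at all, even for four-layer MAGNNs (Theorem~\ref{thm:inverse}).

\section{Background}

\paragraph{Datasets and Rules}
A signature has unary predicates $U_1,\dots,U_\delta$ and a finite, non-empty set of binary predicates.
A dataset $D$ is a finite set of facts $U_i(a)$ and $P(a,b)$.
The $P$-successors of a constant $a$ are the $b$ with $P(a,b)\in D$.
ALCQ concepts are given by
\[
C ::= \top \mid A \mid \neg C \mid C\sqcap C \mid {\geq_n} P.C \qquad (n\geq 1),
\]
where $A$ is a unary predicate, and $(D,a)\models{\geq_n}P.C$ if at least $n$ of the $P$-successors of $a$ satisfy $C$.
We use $\sqcup$, $\leftrightarrow$, $\exists$, $\forall$ and $=_n$ as the usual abbreviations.
A rule $r: C\sqsubseteq A$ derives the set $T_r(D)$ of facts $A(a)$ such that $a$ occurs in $D$ and $(D,a)\models C$.
A program $\alpha$ is a finite set of rules, and $T_\alpha(D)=\bigcup_{r\in\alpha}T_r(D)$.

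\paragraph{Graph Neural Networks}
For a quantity $x$ defined at each constant, $\mean_P(x)$ is its mean over the $P$-successors of the current constant, or $0$ if there are none.
A mean-GNN $\M$ with $L$ layers starts from the vector $\mathbf v_0\in\{0,1\}^\delta$ that lists the unary facts of a constant, and computes
\[
\mathbf v_\ell=\sigma_\ell\Bigl(\mathbf b_\ell+\mathbf A_\ell\mathbf v_{\ell-1}+\sum_P \mathbf B^P_\ell\,\mean_P(\mathbf v_{\ell-1})\Bigr),\qquad 1\le\ell\le L .
\]
Its output $T_\M(D)$ contains $U_i(a)$ if $\mathbf v_L[i]\ge t$ at $a$ (a \emph{non-strict} threshold), or if $\mathbf v_L[i]>t$ at $a$ (a \emph{strict} one).
The \emph{score} of $U_i(a)$ is the $i$-th component of the argument of $\sigma_L$ at $a$.

We call $\M$ \emph{rational} if its weights, biases and threshold are rational and each $\sigma_\ell$ is piecewise linear, with finitely many pieces given by rational data.
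Continuity is not required.
Following \cite{morris}, $\M$ is a MAGNN if its matrices are non-negative and its activations are continuous, non-decreasing and non-negative.
That paper uses the non-strict threshold; we allow both.

\paragraph{Soundness and Completeness}
A rule or program $\alpha$ is \emph{sound} for $\M$ if $T_\alpha(D)\subseteq T_\M(D)$ for all $D$.
It is \emph{complete} if the opposite inclusion always holds, and \emph{equivalent} to $\M$ if both do.

\section{Deciding Soundness}

\subsection{Checking Arbitrary ALCQ Rules}

\begin{theorem}\label{thm:main}
Given a rational mean-GNN $\M$ with a strict or non-strict threshold and an ALCQ program $\alpha$, it is decidable whether $\alpha$ is sound for $\M$, whether it is complete for $\M$, and whether it is equivalent to $\M$.
\end{theorem}

Counting in the rule exposes arithmetic in the network.
At a constant that satisfies ${=_1}P.U$ and has $n$ successors along $P$, the feature $\mean_P(U)$ is the unit fraction $1/n$.
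For example, let $C$ be ${=_1}P_1.U\sqcap{=_1}P_2.U\sqcap{=_1}P_3.U$, and let a ReLU network output $\bigl|\sum_i\mean_{P_i}(U)-\frac{83}{84}\bigr|$ for $A$, with the non-strict threshold $\frac1{84}$.
Then $C\sqsubseteq A$ is sound, because no sum of three unit fractions lies strictly between $\frac{41}{42}$ and $1$.
Deeper networks add up unboundedly many such fractions, and repeat this in each layer.
The next definition isolates the arithmetic involved.

\begin{definition}
\emph{Averaging expressions} denote sets of rational vectors.
They are built from singletons by union, Cartesian product, image under a rational affine map, intersection with an open or closed rational half-space, and the operation
\[
\avg(S)=\Bigl\{\Bigl(\frac1n,\ \frac{s_1+\dots+s_n}{n}\Bigr)\ \Big|\ n\ge1,\ s_1,\dots,s_n\in S\Bigr\}.
\]
The \emph{depth} of an expression is the nesting depth of $\avg$ in it.
\end{definition}

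\begin{proposition}\label{prop:expr}
From a rational mean-GNN and an ALCQ concept $C$, one can compute an expression for the set of vectors $\mathbf v_L$ that occur at pairs $(D,a)\models C$.
\end{proposition}

The proof is in Appendix~\ref{app:expr}.
By coding rationals and finite sequences as numbers, each expression becomes a formula of Peano arithmetic (PA), and can be evaluated in any model of PA.
In a nonstandard model, $\avg$ may average a nonstandard number of vectors.
Our main technical result is that this never makes an empty expression non-empty.

\begin{theorem}\label{thm:transfer}
An averaging expression that is non-empty in some model of PA is non-empty.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:transfer}.
We map a nonstandard element to a standard one by a $\Q$-linear map $\pi$.
This map can preserve finitely many signs and divisibilities, while making the gaps between orders of magnitude as wide as we like (Lemma~\ref{lem:special}).
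It cannot be applied term by term to a sum of nonstandard length, so we first rewrite the sum with finitely many terms and fractional multiplicities (Lemma~\ref{lem:cara}).
To restore whole multiplicities, we show that expressions are locally periodic: one summand can be split into many that lie closer to a fixed rational point (Lemma~\ref{lem:period}).
Splitting needs additional summands, and the widened gaps make room for them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:transfer} and G\"odel's completeness theorem, PA proves the emptiness of each empty expression.
So emptiness is decidable: search in parallel for an element and for a proof in PA that there is none.
For a unary predicate $A$, let $C_A$ be the disjunction of the bodies in $\alpha$ with head $A$.
Then $\alpha$ is sound if and only if, for each $A$, no pair satisfying $C_A$ misses the threshold for $A$.
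It is complete if and only if no pair satisfying $\neg C_A$ passes that threshold.
By Proposition~\ref{prop:expr}, these are emptiness questions.
\end{proof}

\subsection{Worst-Case Scores and Smallest Explanations}

Thresholds are usually tuned after training, so it is useful to know how far a threshold can be raised before a rule stops being sound.

\begin{theorem}\label{thm:score}
Let $\M$ be a rational mean-GNN and $C\sqsubseteq A$ an ALCQ rule with a satisfiable body.
The infimum of the scores of $A(a)$ over all $(D,a)\models C$ is rational, and can be computed from $\M$ and the rule.
Consequently, soundness remains decidable when $\sigma_L$ is the sigmoid function.
\end{theorem}

The proof is in Appendix~\ref{app:score}.
The theorem covers the mean-GNNs trained for node classification in \cite{morris}, which use ReLU followed by sigmoid, including those with unrestricted weights.

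\begin{corollary}
Given a rational mean-GNN $\M$, possibly with a sigmoid last layer, and a prediction $A(a)\in T_\M(D)$, one can compute a shortest ALCQ rule $r$ that is sound for $\M$ and has $A(a)\in T_r(D)$.
\end{corollary}

\begin{proof}
Test the rules in order of length.
The search ends, because some ALCQ concept describes the depth-$L$ unravelling of $(D,a)$ up to isomorphism, and this unravelling determines $\mathbf v_L$.
\end{proof}

\subsection{How Hard Soundness Checking Is}

We use the class \textsc{Ackermann}, with primitive recursive many-one reductions \cite{schmitz}.
A problem that is hard for it has no primitive recursive algorithm.

\begin{theorem}\label{thm:ack}
Soundness of an ALCQ rule is \textsc{Ackermann}-hard, already for ReLU MAGNNs with a strict threshold.
Completeness is \textsc{Ackermann}-hard for ReLU mean-GNNs with a non-strict threshold.
\end{theorem}

\begin{proof}[Proof sketch]
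The full proof is in Appendix~\ref{app:ack}.
Represent a number $N$ by the pair $(\frac1N,\frac1{N+1})$.
A mean of pairs $(\frac1a,\frac1b)$ with $a<b$ equals this pair only if every one of them does.
So a constant that holds a number can force all of its successors to hold it too.
This gives exact arithmetic on numbers that are bounded by one already held.
We then make $b$ successors act as $b$ consecutive steps of a loop, although their parent sees only their mean.
Nesting $d$ loops reaches level $d$ of the Ackermann hierarchy.
\end{proof}

\subsection{Inverse Edges}

R-GCN \cite{rgcn} gives each binary predicate $P$ a partner $P^-$, with $P^-(b,a)\in D$ exactly when $P(a,b)\in D$.
In soundness \emph{with inverse edges}, only such datasets are considered, and both the network and the rule may use $P^-$.

\begin{theorem}\label{thm:inverse}
With inverse edges, soundness of an ALCQ rule is undecidable, already for four-layer ReLU MAGNNs with a non-strict threshold.
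\end{theorem}

The proof is in Appendix~\ref{app:inverse}.
A constant can send $1/m$ to a neighbour of degree $n$ and receive $1/(nm)$ back, which gives unbounded multiplication.

\section{Discussion}

\paragraph{Our Contribution}
Morris and Horrocks \cite{morris} showed that a MAGNN need not have an equivalent first-order program.
We have shown that its sound ALCQ rules still form a decidable set, and that the signs of the weights play no role in this.
Both of our negative results hold with non-negative weights, so that restriction does not make soundness checking easy once rules can count and negate.

\paragraph{Mean-GNN Theory}
Sch\"onherr and Lutz \cite{schonherr} prove that the first-order classifiers computed by continuous mean-GNNs are those of alternation-free modal logic.
These networks therefore cannot evaluate counting concepts.
For this reason soundness of ALCQ rules is not simply a satisfiability question about a larger network, as it is for sum.
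Benedikt et al.\ \cite{benedikt} also show that aggregating in both directions makes satisfiability of ReLU sum-GNNs undecidable, and Theorem~\ref{thm:inverse} is an analogue for mean.

\paragraph{Sources of the Techniques}
Bel'tyukov \cite{beltyukov} and Lipshitz \cite{lipshitz} decided the existential theory of addition and divisibility, which is now known to be NExpTime-complete \cite{barros}.
Lemma~\ref{lem:special} is a form of Lipshitz's local-to-global principle (see also \cite{defossez,dries}), and its Chinese remainder argument is his.
We include a proof because we need to control the gaps.
What we add is the treatment of nested sums with unboundedly many terms.
Building one level of a fast-growing hierarchy from the previous one is familiar from counter systems \cite{czerwinski,leroux}.
Chodil and Ku\v{c}era \cite{chodil} use points in convex position to pass counter values through averages in Markov chains, an idea close to our representation of numbers.

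\paragraph{Limitations}
Our decision procedure is a proof search, and gives no upper bound on the complexity.
The lower bound for soundness uses a strict threshold and unboundedly many layers.
We do not know the complexity for continuous activations with a non-strict threshold, nor for the two-layer networks common in practice.
Hidden activations must be piecewise linear.
Finally, the link prediction encoding of \cite{tena} produces only symmetric graphs, so Theorem~\ref{thm:main} does not decide soundness relative to that encoding.

\appendix
\section{Proofs}

\subsection{Proposition \ref{prop:expr}}\label{app:expr}

\begin{proof}
Let the \emph{$\ell$-state} of a constant consist of $\mathbf v_0,\dots,\mathbf v_{\min(\ell,L)}$ and the truth values, in $\{0,1\}$, of the subconcepts of $C$ with quantifier depth at most $\ell$.
Let $Z_\ell$ be the set of $\ell$-states that occur in datasets.
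The set $Z_0$ is finite and computable.

For a constant with $n\ge1$ successors along $P$, let $(x_P,y_P)$ consist of $1/n$ and the mean of their $\ell$-states.
If it has none, let $(x_P,y_P)=0$.
Its $(\ell+1)$-state is a function $\Phi$ of $\mathbf v_0$ and these pairs.
For the features this is the layer equation, and ${\geq_k}P.C'$ holds exactly when $x_P>0$ and the $C'$-component of $y_P$ is at least $kx_P$.
So $\Phi$ is rational affine on each of finitely many intersections of rational half-spaces, and it maps expressions to expressions effectively.
Moreover,
\[
Z_{\ell+1}=\Phi\Bigl(\{0,1\}^\delta\times\prod_P\bigl(\avg(Z_\ell)\cup\{0\}\bigr)\Bigr).
\]
For the inclusion from right to left, take disjoint datasets realising the required states of the successors, and attach them to a fresh constant.
An incoming edge ensures that this constant occurs in the dataset, without affecting its state.
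Finally, take $\ell$ at least $L$ and at least the depth of $C$, require the $C$-component to be $1$, and project to $\mathbf v_L$.
\end{proof}

\subsection{Lemma \ref{lem:special}}

In this and the next three subsections, $\Mod$ is an $\omega$-saturated model of PA, with ring of integers $\Z^*$ and ordered field of rationals $K$.
The symbols $\Z,\Q,\R$ keep their standard meaning, expressions are always standard, and ``finitely many'' is meant in the standard sense.
We write $S^*$ for the value of an expression $S$ in $\Mod$.

An element of $K$ is \emph{finite} if its absolute value is below a standard integer, and it then has a standard part $\st(x)\in\R$.
By induction on $S$, the coordinates of vectors in $S^*$ are bounded by a standard integer.
We write $x\ll y$ if $y\ne0$ and $x/y$ is infinitesimal or zero.
Inside $\Mod$, we use only elementary facts about coded sequences whose usual inductive proofs go through in PA, such as Carath\'eodory's theorem in a standard dimension.

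A \emph{requirement} on a $\Q$-linear map $\pi:K\to\Q$ is a condition of one of three kinds.
\begin{itemize}
\item \emph{Sign:} $\pi(x)>0$, where $x>0$.
\item \emph{Divisibility:} $\pi(y)\in\pi(x)\Z$, where $x>0$ and $y/x\in\Z^*$.
\item \emph{Gap:} $\pi(u)>0$ and $\frac{\pi(z)}{\pi(u)}>F\bigl(\frac{\pi(x_1)}{\pi(u)},\dots,\frac{\pi(x_m)}{\pi(u)}\bigr)$, where $u,z>0$, $u,x_1,\dots,x_m\ll z$, and $F:\Q^m\to\Q$ is any function.
\end{itemize}

\begin{lemma}\label{lem:special}
Any finitely many requirements are met by a single $\pi$.
\end{lemma}

\begin{proof}
Let $X$ be the finite set of non-zero elements mentioned, and $E$ its $\Q$-span.
It suffices to define $\pi$ on $E$.

\step{Choice of Basis}
Choose positive $z_1\ll\dots\ll z_h$ representing the orders of magnitude in $E$.
Let $E_i=\{x\in E\mid x/z_i\text{ is finite}\}$ and $E_0=\{0\}$.
The $\Q$-linear map $x\mapsto\st(x/z_i)$ on $E_i$ has kernel $E_{i-1}$.
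Approximate it by a $\Q$-linear $\chi_i:E_i\to\Q$ that vanishes on $E_{i-1}$, sends $z_i$ to $1$, and is positive on the positive elements of $X\cap E_i\setminus E_{i-1}$.
Extend the basis of $E_{i-1}$ to a basis of $\ker\chi_i$, and then append $z_i$.

This gives an ordered basis $b_1,b_2,\dots$ of $E$.
The \emph{lead} of $x\ne0$ is the index of its last non-zero coordinate, and $x$ is \emph{monic} if that coordinate is $1$.
Positive elements of $X$ have a positive leading coordinate.
If $0\neq x\ll y$, then $x$ has a smaller lead than $y$.

Let $T$ be the least set that contains the monic multiple of each element of $X$, and the monic multiple of $x-y$ whenever $x\ne y$ are members with the same lead.
It is finite, since such differences have smaller leads.
Write $x\preceq y$ if $cy/x\in\Z^*$ for some standard integer $c\ge1$.
This relation is transitive, and $\{y\mid x\preceq y\}$ is a $\Q$-subspace.
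If $x\preceq y$ for distinct $x,y\in T$, then $y/x\notin\Q$, so $cy/x$ is a nonstandard integer and $x\ll y$.

Let $\Pi$ consist of the primes up to $|T|$, together with those in the numerator or denominator of a non-zero coordinate of an element of $X$, of $T$, or of $T-T$.
We write $v_p$ for the $p$-adic valuation.

\step{Primes in $\Pi$}
Fix $p\in\Pi$.
If $y\in K$ and $v_p(y)$ is at least some standard integer, then the expansion of $y$ modulo standard powers of $p$ defines an element $\st_p(y)\in\Q_p$.
The map $\st_p$ is $\Q$-linear.
It preserves finite valuations and sends the other elements of its domain to $0$.

Group the elements of $X$ whose valuations differ by a standard integer, and choose representatives $c_1,c_2,\dots$ in increasing order of valuation.
Extend $y\mapsto\st_p(y/c_k)$ from the subspace of $E$ on which it is defined to a linear map $\psi_k:E\to\Q_p$.
Put $\varphi_p=\sum_k p^{kM}\psi_k$ for a large standard $M$.
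For $y$ in group $k$ we have $\psi_j(y)=0$ for $j<k$, and so $v_p(\varphi_p(y))=kM+v_p(y/c_k)$.
Hence $\varphi_p$ is non-zero on $X$ and preserves all inequalities $v_p(x)\le v_p(y)$ between elements of $X$.
The same is true of any $\pi$ for which each $\pi(b_i)$ is $p$-adically close enough to $\varphi_p(b_i)$.

\step{Inductive Construction}
We choose $\pi(b_1),\pi(b_2),\dots$ in turn, as rationals whose denominators involve only primes in $\Pi$.
Let $T_i$ be the members of $T$ with lead at most $i$.
We keep $\pi$ non-zero on $T_i$ and maintain the following for each prime $p\notin\Pi$.
Either $v_p(\pi(x))=0$ for all $x\in T_i$, or $p$ has an \emph{owner} $o\in T_i$ and an exponent $e\ge1$ such that, for all $x\in T_i$,
\[
v_p(\pi(x))=e\ \text{ if } o\preceq x,\qquad v_p(\pi(x))=0\ \text{ otherwise.}
\]
Call the members of lead $i$ \emph{new}.
The difference of two distinct new members is a member of $T_{i-1}$ times a rational that is a $p$-adic unit.

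Suppose that $p$ already has an owner $o$, which is the case for only finitely many $p$.
If no new $x$ has $o\preceq x$, prescribe $\pi(b_i)$ modulo $p$ so that all new values are units.
This is possible as $p>|T|$.
Otherwise, fix a new $x_0$ with $o\preceq x_0$.
For any other new $x$, the valuation of $\pi(x-x_0)$ is $e$ if $o\preceq x$, and $0$ if not.
Prescribe $\pi(b_i)$ modulo $p^{e+1}$ so that $\pi(x_0)/p^e$ is $p$-integral and avoids the at most $|T|$ residues modulo $p$ that would give some new value a valuation above $e$.
In both cases the invariant is kept.

Suppose that $p$ has no owner yet.
The new values differ by units, so at most one new member $o$ has a value divisible by $p$.
If there is one, it becomes the owner.
The invariant holds, since no other $x\in T_i$ has $o\preceq x$.

By the Chinese remainder theorem, the finitely many congruences and the approximations at the primes in $\Pi$ are met by arbitrarily large values of $\pi(b_i)$.
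Take one so large that the new values are non-zero and that all sign requirements for an $x$ of lead $i$, and gap requirements for a $z$ of lead $i$, hold.
The other elements of such a gap requirement have smaller leads, so their values are already fixed.

\step{Conclusion}
Let $y/x\in\Z^*$ with $x,y\in X$.
We have $v_p(\pi(x))\le v_p(\pi(y))$ for $p\in\Pi$ by the approximation, and for $p\notin\Pi$ by the invariant and the transitivity of $\preceq$.
So $\pi(y)/\pi(x)\in\Z$.
\end{proof}

\subsection{Lemma \ref{lem:period}}

An expression $S'$ \emph{refines} $S$ if its depth is at most that of $S$ and PA proves $S'\subseteq S$.
For a rational vector $\mathbf p$ and an integer $q\ge1$, it is \emph{$(\mathbf p,q)$-periodic} if PA proves that
\[
\frac{s+N\mathbf p}{N+1}\in S'\qquad\text{for all $s\in S'$ and all multiples $N\ge0$ of $q$.}
\]
A \emph{rounding} is a $\Q$-linear map $\rho:\R\to\Q$ with $\rho(1)=1$, applied to vectors coordinatewise.
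A statement holds for roundings \emph{close to the identity} if, for some $\varepsilon>0$ and some finite set of reals, it holds for the roundings that move each of those reals by less than $\varepsilon$.
Such roundings exist, because $\rho$ can be prescribed freely on the members other than $1$ of a $\Q$-basis containing $1$.

\begin{lemma}\label{lem:period}
Let $s\in S^*$.
For each finite set $R$ of roundings close to the identity, there are $q\geq 1$ and a refinement $S'$ of $S$ such that $s\in S'^*$ and $S'$ is $(\rho(\st s),q)$-periodic for all $\rho\in R$.
\end{lemma}

\begin{proof}
We use induction on $S$.
Each verification below is an explicit operation on finite sequences, and so is carried out in PA.

A singleton is periodic about its element.
For a union, use a component containing $s$.
For a product, take the product of the refinements and of their moduli $q$.
For an affine image, take the image of the refinement, since roundings commute with rational affine maps.
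For an intersection with $H=\{g\ge0\}$ or $H=\{g>0\}$, we have $g(\st s)\ge0$.
So $g(\rho(\st s))=\rho(g(\st s))\ge0$ for $\rho$ close to the identity, and intersecting the refinement with $H$ preserves periodicity.

It remains to treat an element $(1/n,y)$ of $\avg(S)^*$, where $y$ is the mean of $s_1,\dots,s_n\in S^*$.
For refinements $S_1,\dots,S_r$ of $S$, let $\avg(S;S_1,\dots,S_r)$ be the part of $\avg(S)$ that arises from sequences of length at least $r$ whose $j$-th term lies in $S_j$ for all $j\le r$.
This is a refinement of $\avg(S)$.
To write it as an expression, apply $\avg$ to $(S\times\{0\})\cup\bigcup_j(S_j\times\{\mathbf e_j\})$, where the $\mathbf e_j$ are the unit vectors of $\Q^r$, require the last $r$ coordinates to be positive, and project them away.

\step{Standard $n$}
Let $S_j$ be the refinement for $s_j$, and let $q$ be a common multiple of the moduli.
Take the elements of $\avg(S;S_1,\dots,S_n)$ with first coordinate $1/n$.
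Applying periodicity with the same $N$ to all $n$ terms gives the claim.

\step{Nonstandard $n$}
By Carath\'eodory's theorem in $\Mod$, $y$ is a convex combination of finitely many terms.
Take standard parts and drop the coefficients that become zero.
After renumbering, $\st y=\sum_{j\le r}\alpha_j\st s_j$, with real $\alpha_j>0$ of sum $1$.

For $\rho$ close to the identity, $\beta_j=\rho(\alpha_j)$ is positive, and $\rho_j(x)=\rho(\alpha_jx)/\beta_j$ is again a rounding close to the identity.
With $\mathbf p_j=\rho_j(\st s_j)$, we have
\[
\sum_j\beta_j=1,\qquad \sum_j\beta_j\mathbf p_j=\rho(\st y).
\]
Let $S_j$ and $q_j$ be given by the induction hypothesis for $s_j$ and $\{\rho_j\mid\rho\in R\}$.
Let $S'=\avg(S;S_1,\dots,S_r)$, and choose $q$ so that $q\beta_j$ is a multiple of $q_j$ for all $j$ and all $\rho\in R$.

Consider an element $s'$ of $S'$, arising from $t_1,\dots,t_m$, and a multiple $N$ of $q$.
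For each $j\le r$, put $N_j=Nm\beta_j$, and replace $t_j$ by $N_j+1$ copies of $(t_j+N_j\mathbf p_j)/(N_j+1)\in S_j$.
The length becomes $m(N+1)$, and the sum grows by $Nm\,\rho(\st y)$.
So $S'$ contains $\bigl(s'+N(0,\rho(\st y))\bigr)/(N+1)$.
This is the claim, since $\st(1/n)=0$.
\end{proof}

\subsection{Lemma \ref{lem:cara}}

An element of $K$ or $\Q$ is \emph{$q$-integral} if its denominator is coprime to $q$.

\begin{lemma}\label{lem:cara}
Let $d,q\geq 1$ be standard.
The sum of a coded family of vectors in $K^d$ is a linear combination of finitely many of its members, with positive $q$-integral coefficients in $K$.
\end{lemma}

\begin{proof}
Work in $\Mod$, with fixed coordinates on the span of the family.
For each prime $p\mid q$, choose a basis of the span from the family whose determinant has the least $p$-adic valuation.
By Cramer's rule, every member, and hence the sum, has $p$-integral coefficients in this basis.
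Let $J_0$ be the set of indices used in these bases.
By Carath\'eodory's theorem for cones, the sum of the members outside $J_0$ is a positive combination of at most $d$ of them.
Add their indices to $J_0$ to obtain $J$.

Over $J$, the whole sum has a coefficient vector $\lambda^+$ with all entries positive, and a $p$-integral coefficient vector $\lambda^p$ for each $p\mid q$.
For any $\theta_p\in K$,
\[
\lambda=\lambda^++\sum_{p\mid q}\theta_p(\lambda^p-\lambda^+)
\]
is another coefficient vector.
Take $\theta_p=e_p/(1+hq^k)$, where the integer $e_p$ is $1$ modulo $p^k$, and $0$ modulo the $k$-th powers of the other primes dividing $q$.
For large $k\in\Z^*$, each $\lambda-\lambda^p$ is $p$-integral, whatever the positive integer $h$.
For large $h\in\Z^*$, the entries of $\lambda$ are also positive.
\end{proof}

\subsection{Theorem \ref{thm:transfer}}\label{app:transfer}

\begin{proof}
By passing to an elementary extension, we may assume that the model is $\omega$-saturated.
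A property holds for \emph{almost all} $\pi$ if finitely many requirements imply it.
Such properties are closed under finite conjunction, and each is satisfied by some $\pi$, by Lemma~\ref{lem:special}.

For $u>0$, put $\pi_u(x)=\pi(ux)/\pi(u)$, which is defined for almost all $\pi$.
This map is $\Q$-linear and fixes $\Q$.
For $\lambda>0$, it satisfies
\begin{equation}\label{eq:scale}
\pi_u(\lambda x)=\pi_u(\lambda)\,\pi_{u\lambda}(x).
\end{equation}
For given $u$ and $x$ and almost all $\pi$, the number $\pi_u(x)$ has the sign of $x$, is an integer if $x\in\Z^*$, and is $q$-integral if $x$ is.
For the last property, write $x$ with a positive denominator $b\equiv1 \pmod q$, and preserve the facts that $u/b$ divides $ux$ and that $qu/b$ divides $u-u/b$.
The theorem follows from the next claim.

\medskip\noindent
\textbf{Claim:} If $s\in S^*$ and $w>0$, then $\pi_w(s)\in S$ for almost all $\pi$.
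\medskip

We use induction on the depth of the expression and, within a depth, on its structure.
All cases except $\avg$ follow from linearity and the preservation of signs.
So let $s\in\avg(S)^*$ arise from a coded sequence $s_1,\dots,s_n\in S^*$ of vectors of dimension $d$.
The claim holds for $S$ and all of its refinements, as they have smaller depth.

Write $\hat x=(1,x)$, and let $\Sigma(S)$ be the set of non-empty finite sums of vectors $\hat t$ with $t\in S$.
Put $u=w/n$.
As $\sum_i\hat s_i=(n,\sum_i s_i)$, and $\pi_w(s)=\bigl(1,\pi_u(\sum_is_i)\bigr)/\pi_u(n)$, it suffices to prove that, for almost all $\pi$,
\begin{equation}\label{eq:goal}
\pi_u\Bigl(\sum_{i\in B}\hat s_i\Bigr)\in\Sigma(S)
\end{equation}
when $B=\{1,\dots,n\}$.
Since $\Sigma(S)$ is closed under addition, it is enough to prove \eqref{eq:goal} for each block $B$ of a partition into finitely many coded sets.

\step{Partition into Blocks}
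Fix an index $i$, and let $a=\st s_i$.
Let $1=\gamma_1,\dots,\gamma_k$ be a $\Q$-basis of the span of the coordinates of $\hat a$.
Then $\hat a=\sum_j\gamma_j\mathbf c_j$ for linearly independent rational vectors $\mathbf c_j$.
Every rational tuple near enough to $(\gamma_2,\dots,\gamma_k)$ is its image under a rounding close to the identity.
Take the $k$ vertices of a small rational simplex around this tuple, and apply Lemma~\ref{lem:period} to the corresponding roundings.
We obtain a refinement $S'$ of $S$ with $s_i\in S'^*$, a modulus $q$, and rational vectors $\mathbf p_1,\dots,\mathbf p_k$ such that:
\begin{itemize}
\item[(a)] $S'$ is $(\mathbf p_j,q)$-periodic for each $j$;
\item[(b)] $\hat{\mathbf p}_1,\dots,\hat{\mathbf p}_k$ are linearly independent, and $\hat a$ is a combination of them with positive real coefficients.
\end{itemize}
Let $Y_i=\{j\le n\mid s_j\in S'^*\}$.
If some open rational box around $a$ contains $s_j$ for only finitely many $j\in Y_i$, assign this finite set of indices to $i$.
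Otherwise assign $Y_i$ to $i$, and call $Y_i$ \emph{large}.

The assigned sets cover $\{1,\dots,n\}$, and each is definable with the coded sequence as its only parameter.
By saturation, finitely many of them form a cover.
For each large set $Y$ in this cover, keep the data $S',q,\mathbf p_j,a$ of an index to which it was assigned.
By saturation again, we can choose pairwise disjoint coded subsets $I\subseteq Y$, one for each such $Y$, that have nonstandard size and satisfy $\st s_j=a$ for all $j\in I$.
Indeed, any finitely many of the conditions ``$|I|\ge m$'' and ``all $s_j$ with $j\in I$ lie in the rational box $O\ni a$'' are met by disjoint finite sets.

Start a block from each $I$.
Add each remaining index that lies in a large set of the cover to the block of the first such set.
Finitely many indices are left, and they become singleton blocks.
For these, \eqref{eq:goal} is the induction hypothesis.

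\step{Reduction to Finitely Many Terms}
Let $B\supseteq I$ be one of the other blocks.
Apply Lemma~\ref{lem:cara} to $I$ and to $B\setminus I$.
After renumbering, $\sum_{i\in B}\hat s_i=\sum_{j\le r}\lambda_j\hat s_j$, where $r$ is standard, each $s_j\in S'^*$, and each $\lambda_j$ is positive and $q$-integral.
The coefficients obtained from $I$ add up to $|I|$.
So we may assume that $\lambda_1$ is infinite and that $\st s_1=a$.

For a positive $m\in\Z^*$, equation \eqref{eq:scale} and the induction hypothesis give $\pi_u(m\hat s_j)\in\Sigma(S)$ for almost all $\pi$.
This deals with the integer parts of $\lambda_2,\dots,\lambda_r$.
What remains is
\[
\tau=\sum_j\mu_j\hat s_j,\qquad \mu_1=\lambda_1,\quad 0<\mu_j<1\text{ for }j\ne1,
\]
where terms with coefficient zero have been dropped.
The $\mu_j$ are $q$-integral, their sum is in $\Z^*$, and $\st(\tau/\mu_1)=\hat a$.
We show that $\pi_u(\tau)\in\Sigma(S')$ for almost all $\pi$.

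\step{Membership Modulo the Periods}
Let $\Lambda$ be the group generated by $q\hat{\mathbf p}_1,\dots,q\hat{\mathbf p}_k$.
For almost all $\pi$, the numbers $\nu_j=\pi_u(\mu_j)$ are positive and $q$-integral, their sum $\nu$ is an integer, and $t_j=\pi_{u\mu_j}(s_j)$ lies in $S'$.
By \eqref{eq:scale}, $\pi_u(\tau)=\sum_j\nu_j\hat t_j$.
Choose a multiple $M\geq 0$ of $q$ such that every $(M+1)\nu_j$ is an integer.
By (a),
\[
\pi_u(\tau)+M\nu\,\hat{\mathbf p}_1=\sum_j(M+1)\nu_j\cdot\frac{\hat t_j+M\hat{\mathbf p}_1}{M+1}\in\Sigma(S').
\]
So the coset $\pi_u(\tau)+\Lambda$ meets $\Sigma(S')$.

\step{Conclusion}
Extend $\hat{\mathbf p}_1,\dots,\hat{\mathbf p}_k$ to a basis of $\Q^{d+1}$, and use coordinates in this basis from now on.
Let $\tau_1,\dots,\tau_{d+1}$ be those of $\tau$, and let $\eta$ be the reciprocal of a positive common denominator of them in $\Z^*$.
By (b), for every $j\le k$,
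\begin{equation}\label{eq:gap}
\tau_j>0\quad\text{and}\quad 1,\eta,\tau_{k+1},\dots,\tau_{d+1}\ll\tau_j .
\end{equation}

We define a function $F$ that does not depend on $\pi$.
Given rationals $(e,y_{k+1},\dots,y_{d+1})$, consider the vectors whose first $k$ coordinates lie in $e\Z$ and whose other coordinates are the $y_l$.
They fall into finitely many cosets of $\Lambda$.
From each of these cosets that meets $\Sigma(S')$, choose a representative in $\Sigma(S')$.
Let $F(e,y_{k+1},\dots,y_{d+1})$ be an upper bound on the coordinates of the representatives.

Multiplying \eqref{eq:gap} by $u$ gives gap requirements.
So, for almost all $\pi$ and all $j\le k$,
\[
\pi_u(\tau_j)\in\pi_u(\eta)\Z
\quad\text{and}\quad
\pi_u(\tau_j)>F\bigl(\pi_u(\eta),\pi_u(\tau_{k+1}),\dots,\pi_u(\tau_{d+1})\bigr).
\]
The coset of $\pi_u(\tau)$ therefore has a chosen representative, and $\pi_u(\tau)$ is obtained from it by adding positive integer multiples of the $q\hat{\mathbf p}_j$.
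By (a), $\Sigma(S')$ is closed under adding $q\hat{\mathbf p}_j$: replace one summand $\hat t$ by $q+1$ copies of $(\hat t+q\hat{\mathbf p}_j)/(q+1)$.
Hence $\pi_u(\tau)\in\Sigma(S')\subseteq\Sigma(S)$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Theorem \ref{thm:score}}\label{app:score}

\begin{proof}
Apply Proposition~\ref{prop:expr} with the identity in place of $\sigma_L$.
The scores then form a non-empty, bounded expression $S\subseteq\Q$.
Let $\alpha=\inf S$.
In an $\omega$-saturated elementary extension of the standard model, some $s\in S^*$ has $\st s=\alpha$.
For each rounding $\rho$ close to the identity, Lemma~\ref{lem:period} gives a $(\rho(\alpha),q)$-periodic refinement $S'$, which is non-empty by elementarity.
Letting $N\to\infty$ in the definition of periodicity shows that $\rho(\alpha)$ is in the closure of $S$, so $\rho(\alpha)\ge\alpha$.
If $\alpha$ were irrational, we could choose $\rho$ with $\rho(\alpha)<\alpha$.
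Hence $\alpha$ is rational, and $\rho(\alpha)=\alpha$.

PA proves that $S'$ is a non-empty, $(\alpha,q)$-periodic subset of $S$.
By Theorem~\ref{thm:transfer}, it also proves that $S\cap\{x<\alpha\}$ is empty.
So PA proves that $\inf S=\alpha$, and a search through proofs finds $\alpha$.

Now let $\sigma_L$ be the sigmoid function.
Unsatisfiable bodies can be detected, and thresholds outside $(0,1)$ are trivial.
Otherwise the score is compared with $\theta=\ln(t/(1-t))$, which is zero or irrational.
If $\theta=0$, use Theorem~\ref{thm:main}.
If not, the rule is sound exactly when $\alpha>\theta$, and this is decided by approximating $\theta$.
\end{proof}

\subsection{Lemma \ref{lem:back}}

\begin{lemma}\label{lem:back}
From an expression $S$, one can construct primitive recursively an ALCQ concept $C$ and a ReLU MAGNN with an output $e\ge0$, such that $S$ is non-empty if and only if $e=0$ at some $(D,a)\models C$.
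\end{lemma}

\begin{proof}
The unit fractions form an expression, namely a projection of $\avg(\{0\})$.
As $g<0$ holds exactly when $g+y\le0$ for some unit fraction $y$, we may assume that all half-spaces are closed.

Call a quantity \emph{readable on $C$} if, at all pairs satisfying $C$, it equals a constant plus a non-negative combination of the features of some ReLU MAGNN.
Features are non-negative, so networks can be padded with copying layers and run in parallel.
Readable quantities are thus closed under non-negative combinations, adding constants, and $\relu$.
They are also bounded.
So if $x$ is readable on $C$ and $c$ is a large constant, then $\mean_P(x+c)$ is readable on $\forall P.C$, and $c=0$ will do when $x\ge0$ on $C$.

By induction on $S$, we construct $C$, a vector $x$ and a quantity $e\geq 0$, with $x$, $-x$ and $e$ readable on $C$, such that $S$ is the set of values of $x$ at the pairs that satisfy $C$ and have $e=0$.
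Different subexpressions and steps use different predicates, so their witnesses can be combined freely.
\begin{itemize}
\item For a singleton, take $C=\top$, a constant $x$, and $e=0$.
\item For an affine image, apply the map to $x$. For a product, conjoin the concepts, concatenate the vectors, and add the quantities $e$.
\item For an intersection with $\{g\le0\}$, add $\relu(g(x))$ to $e$.
\item For $S_1\cup S_2$, require $\forall P_1.C_1\sqcap\forall P_2.C_2$, with one successor along one of $P_1,P_2$ and none along the other. Take $x=\sum_i\mean_{P_i}(x_i+c)-c$, read $-x$ in the same way, and take $e=\sum_i\mean_{P_i}(e_i)$.
\item For $\avg(S_1)$, require $\forall P.C_1\sqcap\mathrm{One}_P$, where
\[
\mathrm{One}_P:={=_1}P.U\ \sqcap\ \forall P.(\bar U\leftrightarrow\neg U)
\]
for unary predicates $U,\bar U$. With $n$ successors, $1/n=\mean_P(U)$ and $-1/n=\mean_P(\bar U)-1$. Take $x=(1/n,\mean_P(x_1))$ and $e=\mean_P(e_1)$.
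\end{itemize}
A final layer outputs $\relu(e)$.
\end{proof}

\subsection{Theorem \ref{thm:ack}}\label{app:ack}

\begin{proof}
Take $C$ and $e$ from Lemma~\ref{lem:back}.
If the output for $A$ is $e$ and the threshold is $>0$, then $C\sqsubseteq A$ is sound exactly when $S$ is empty.
If the output for $A$ is $\relu(1-e)$, all other outputs are $0$, and the threshold is $\ge1$, then $\neg C\sqsubseteq A$ is complete exactly when $S$ is empty.
It therefore suffices to prove that emptiness of expressions is \textsc{Ackermann}-hard.

We describe expressions as nondeterministic programs, called \emph{gadgets}, with some coordinates regarded as inputs and others as outputs.
Using products, half-spaces, unions and projections, a gadget can guess unit fractions, call other gadgets, and test or branch on linear conditions.
Using $\avg$, it can run any number $n\geq 1$ of independent \emph{children}, and see $1/n$ and the mean of the vectors they report.
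A gadget \emph{computes} a value on an input if that value is its one and only possible output.
We specify gadgets on intended inputs only, but their linear tests hold on all inputs.

\step{Arithmetic on Codes}
The \emph{code} of an integer $N\ge1$ is $[N]=(\frac1N,\frac1{N+1})$.

\emph{Broadcast.}
Let each child guess and report unit fractions $x>y$, and let the parent test that the mean report is $[N]$.
Each report satisfies $y\le x/(1+x)$.
This bound is strictly concave in $x$, and $[N]$ attains it.
By Jensen's inequality, every child has guessed $[N]$.

\emph{Division.}
Given $[N]$ and any unit fraction $x$, we can compute $x/N$.
Run $n$ children, test that $1/n=x$, and broadcast $[N]$.
Each child also reports $(1,1/N)$ or $(0,0)$.
Test that the mean of the first of these two coordinates is $1/n$, and output the mean of the second.

\emph{Polynomials.}
Let $g$ be an integer polynomial in numbers whose codes are given, and let $m$ be a monomial divisible by all monomials of $g$.
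For a unit fraction $x$, the value $xg/m$ is a linear combination of results of repeated division.
With $x=1$, we can test whether $g=0$.
If $g\ge1$, we compute $1/g$ by guessing $x$ and testing that $xg/m=1/m$.
Doing the same for $g+1$ computes $[g]$.

\emph{Bounded choice.}
Given $[N]$, we can output exactly the codes $[a]$ with $1\le a\le N$.
Guess $1/k>1/k'$, and test that $\frac1{10N}\le\frac1k<\frac1{9N}$ and $\frac1k-\frac1{k'}\le\frac1{81N^2}$.
For such $k$, the last test succeeds if $k'=k+1$.
It fails otherwise, since then $\frac1k-\frac1{k'}\ge\frac2{k(k+2)}\ge\frac1{60N^2}$.
So we hold $[k]$, and we output $[k-9N]$.

\step{Messages}
Let $\langle b\rangle=([b],[2^b])$.
A gadget \emph{realises} $f$ if it computes $\langle f(b)\rangle$ from $\langle b\rangle$ for every $b\ge1$.
The polynomial gadgets realise $f_0(b)=8b$.
For $c\ge1$ and $N=2^c$, define
\[
\mu(c)=\Bigl(\frac1N,\ \frac1{N+1},\ \frac1{cN},\ \frac1{(c+1)N},\ \frac1{N^7}\Bigr).
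\]
The \emph{message gadget} takes unit fractions $(x_1,x_2,x_3,x_4)$ and treats $(x_3,x_4)$ as a code $[N]$.
It uses division to output $(x_3,x_4,x_1/N,x_2/N,1/N^7)$, and tests that these are five unit fractions.
It has the following properties.
\begin{itemize}
\item[(i)] It computes $\mu(c)$ from $\langle c\rangle$.
\item[(ii)] If an output is within $2\mu(c)[5]$ of $\mu(c)$ in every coordinate, then the input was $\langle c\rangle$.
\item[(iii)] If $c'\ge8c$, then every coordinate of $\mu(c')$ is at most $\mu(c)[5]/2$.
\end{itemize}
For (ii), the first four coordinates of $\mu(c)$ have denominators at most $N^2$.
Any other unit fraction differs from such a number by at least $1/(2N^4)>2/N^7$.
So the first four coordinates of the output are exact.
In particular $(x_3,x_4)=[N]$, so the divisions are correct, and $(x_1,x_2)=[c]$.

\step{Iteration}
Let $G$ realise a function $f$ with $f(c)\ge8c$ for all $c$.
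We construct a gadget that realises the $b$-fold iterate $b\mapsto f^b(b)$.

On input $\langle b\rangle$, run exactly $b$ children, and broadcast $[b]$ and $[2^b]$.
Each child chooses codes $[h]$ and $[h']$ with $h,h'\le2^b$, tests that $2hh'=2^b$, and reports $1/h$.
The parent tests, using division, that the mean of these reports is $(2-2^{1-b})/b$.
This says that the $b$ numbers $h'$, which are powers of two, add up to $2^b-1$.
They are distinct, as otherwise merging two would write $2^b-1$ as a sum of fewer than $b$ powers of two.
So we can number the children in such a way that child $j$ has $h=2^{j-1}$.
The first child recognises itself by $h=1$, and the last by $h'=1$.

Child $j$ also guesses tuples $\mathrm{in}_j$ and $\mathrm{out}_j$ of unit fractions that form an input and an output of $G$.
It applies the message gadget to both, obtaining $\alpha_j$ and $\beta_j$, and tests that
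\begin{equation}\label{eq:decay}
\text{every coordinate of $\beta_j$ is at most $\alpha_j[5]/2$.}
\end{equation}
The first child tests that $\mathrm{in}_1=\langle b\rangle$.
The parent tests that
\begin{equation}\label{eq:flow}
\sum_{j=2}^b(\alpha_j-\beta_{j-1})=0,\qquad \sum_{j=2}^b2^{1-j}(\alpha_j-\beta_{j-1})=0 .
\end{equation}
For this, child $j$ reports $\alpha_j-\beta_j$ and $\alpha_j/h-\beta_j/(2h)$, where the first child omits $\alpha_j$ and the last omits $\beta_j$.
The parent requires both means to be $0$.
The divisions are correct, because the child holds $[h]$ and messages consist of unit fractions.
Finally, the last child reports $\mathrm{out}_b$ and the others report $0$.
The parent guesses a tuple $o$ of unit fractions, tests that $o/b$ is the mean of these reports, and outputs $o=\mathrm{out}_b$.

By (i) and (iii), the choice $\mathrm{in}_j=\langle f^{j-1}(b)\rangle$ passes all tests.
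We show by induction that no other choice does.
Let $2\le i\le b$, assume that the inputs of the children before $i$ are as stated, and put $c=f^{i-1}(b)$.
Then $\beta_{i-1}=\mu(c)$, and the terms with $j<i$ in \eqref{eq:flow} vanish.
Put
\[
\varepsilon=\mu(c)[5],\qquad \bar\alpha=\sum_{j=i+1}^b\alpha_j,\qquad \bar\beta=\sum_{j=i}^{b-1}\beta_j .
\]
The first equation in \eqref{eq:flow} reads $\alpha_i+\bar\alpha=\mu(c)+\bar\beta$.
Its fifth coordinate and \eqref{eq:decay} give
\[
\sum_{j\ge i}\alpha_j[5]\le\varepsilon+\frac12\sum_{j\ge i}\alpha_j[5].
\]
So $\sum_{j\geq i}\alpha_j[5]\le 2\varepsilon$, and by \eqref{eq:decay} every coordinate of $\bar\beta$ is at most $\varepsilon$.
Subtracting $2^{i-1}$ times the second equation in \eqref{eq:flow} from the first gives
\[
\sum_{j>i}(1-2^{i-j})\,\alpha_j=\sum_{j>i}(1-2^{i-j})\,\beta_{j-1}.
\]
The weights lie in $[\frac12,1]$, so $0\le\bar\alpha\le2\bar\beta$ coordinatewise.
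Hence $\alpha_i-\mu(c)=\bar\beta-\bar\alpha$ is at most $\varepsilon$ in absolute value in every coordinate.
By (ii), $\mathrm{in}_i=\langle c\rangle$.
The gadget therefore computes $\langle f^b(b)\rangle$.

\step{Conclusion}
Let $f_{d+1}(b)=f_d^b(b)$.
We have constructed, primitive recursively in $d$, a gadget that realises $f_d$.
As $f_{d+1}(2)=f_d(f_d(2))\ge f_d(d)$ for $d\geq 1$, the function $d\mapsto f_d(2)$ has Ackermannian growth.
Given $d$ and an integer polynomial $g$, compute $[f_d(2)]$ from the constant $\langle2\rangle$, choose a code for each variable by bounded choice, and test that $g=0$.
The resulting expression is non-empty exactly when $g$ has a root with entries in $\{1,\dots,f_d(2)\}$.

We use the MRDP theorem with elementary bounds.
For each Turing machine, there is a polynomial $g(x,T,\mathbf y)$ such that the machine accepts $x$ within $T$ steps if and only if $g(x,T,\mathbf y)=0$ for some positive integers $\mathbf y$, and these can then be bounded by an elementary function of $x$ and $T$.
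This holds because MRDP is provable in $I\Delta_0+\exp$ \cite{gaifman}, whose provably total computable functions are elementary \cite{hajek}.
For a machine deciding a problem in \textsc{Ackermann}, we can compute primitive recursively from $x$ a number $d$ such that $f_d(2)$ exceeds both the running time and the bound on $\mathbf y$.
Treating $T$ as a further unknown completes the reduction to non-emptiness.
As \textsc{Ackermann} is closed under complement, emptiness is hard as well.
\end{proof}

\subsection{Theorem \ref{thm:inverse}}\label{app:inverse}

\begin{proof}
We reduce from the solvability of polynomial equations in positive integers, which is undecidable \cite{mat}.

\step{Products}
With $\mathrm{One}_P$ as in the proof of Lemma~\ref{lem:back}, let $a$ satisfy
\[
U\ \sqcap\ \mathrm{One}_Q\ \sqcap\ {=_1}P^-.\top\ \sqcap\ \forall P^-.\bigl(\mathrm{One}_P\sqcap\forall P.(U\sqcup\neg\exists Q.\top)\bigr).
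\]
Let $b$ be the only $P^-$-successor of $a$.
Let $n$ be the number of $P$-successors of $b$, and $m$ the number of $Q$-successors of $a$.
All values $n,m\ge1$ are possible.

The first layer computes $y=\mean_Q(U)$ and $\bar y=\bar U+\mean_Q(\bar U)$, and copies $U$ and $\bar U$.
Among the $P$-successors of $b$, the feature $y$ is $1/m$ at $a$ and $0$ elsewhere, and $\bar y=1-y$ at all of them.
The second layer copies $y$ and $\bar y$, and applies $\mean_P$ to $U,\bar U,y,\bar y$.
At $b$, this gives $\frac1n$, $1-\frac1n$, $\frac1{nm}$ and $1-\frac1{nm}$, which $a$ can read through $P^-$.
So at $a$, the third layer can apply $\relu$ to any affine function of the \emph{triple} $(\frac1n,\frac1m,\frac1{nm})$, using non-negative weights only.
A conjunction $C$ of copies of the concept over disjoint predicates provides any fixed number of independent triples.

\step{Strict Inequalities}
Dividing a polynomial equation in $n_1,\dots,n_r$ by a suitable monomial turns it into one in $1/n_1,\dots,1/n_r$.
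With one triple for each variable and for each multiplication, it becomes a system of affine equations $g=0$, with integer coefficients, in the coordinates $x_1,\dots,x_k$ of the triples.
These are unit fractions, so a non-zero value of $g$ has absolute value at least $x_1\cdots x_k$.

Add $k$ further triples $(x'_l,y'_l,z'_l)$.
Require $x'_1,y'_1<x_j$ for all $j$, and $x'_{l+1},y'_{l+1}<z'_l$ for $l<k$.
These conditions can always be met, and they force $z'_k<x_1\cdots x_k$.
We may thus replace each $g=0$ by $-z'_k<g<z'_k$.
The original equation is solvable exactly when the resulting system $h_1<0,\dots,h_s<0$ of affine inequalities is.

\step{Conclusion}
Take a unit fraction $\eta$ from one more triple.
Let the third layer compute $1-\eta$ and each $\relu(h_i+\eta)$, and let the fourth output their sum for $A$, with threshold $\ge1$.
The fact $A(a)$ is missed exactly when $\sum_i\relu(h_i+\eta)<\eta$.
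This implies that all $h_i$ are negative.
Conversely, if all $h_i$ are negative, it holds for small $\eta$.
So $C\sqsubseteq A$ is sound if and only if the equation has no solution.
\end{proof}

\end{document}
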